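# The Conductance Cutoff: Critical Confinement and Learned Hierarchy in Hyperbolic Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic contrastive learning is meant to arrange data into a hierarchy. We determine which hierarchy its loss prefers, for an arbitrary graph of positive pairs. Consider InfoNCE with $M$ negatives, a geodesic critic at temperature $\tau$ with learnable offsets, and linear radial confinement $\beta$, in a hyperbolic space of volume-growth rate $h$. Up to $O(\log\log M)$, uniformly over graphs of every size, its optimum is that of an explicit hierarchical clustering problem. The radii and positive-pair distances of every near-minimizer are, in mean, those of a near-optimal hierarchy. Dimension, curvature, temperature and confinement enter the clustering problem through one number,
$$\alpha=\tfrac{\tau}{2}\big(\min\{h,2/\tau\}-\beta\big),$$
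and a cluster is rewarded exactly when its conductance is below $\alpha$. The critical confinement is therefore $\min\{h,2/\tau\}-2\phi^\star/\tau$, where $\phi^\star$ is a small-set conductance of the data. On latent-tree data, minimizers recover the tree down to the $\alpha$-quantile of the depth shared by a positive pair. The offsets can be dropped when $\tau\le1/h$, and at every temperature on bounded-degree planar, random regular and latent-tree data. A companion formula covers alignment with intrinsic entropy.

## 1 Introduction

On the sphere, contrastive learning is understood as a compromise between alignment and uniformity (Wang & Isola, 2020). Hyperbolic methods aim for more: the radius of an embedding should measure depth in a hierarchy that was never supplied as a label. Softmax losses on geodesic distance have served hierarchical representation from Nickel & Kiela (2017) to Lang et al. (2026). To our knowledge, their optima on general data have not been characterized.

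Our starting point is CurvSpread (Anonymous, 2026). That paper shows that intrinsic entropy under a radial penalty $\beta r$ has an equilibrium exactly when $\beta$ exceeds $h=(d-1)\sqrt\kappa$, and it sets $\beta$ just above $h$. Its analysis excludes InfoNCE, does not predict the learned radius, and leaves the effect on hierarchy to experiment. The data play no role in its threshold, because its alignment term can vanish at any radius. What happens when positive pairs form a graph that resists being pulled apart?

A short heuristic suggests the answer. Moving clusters outward by one unit creates room for $h$ more nats of information. A critic at temperature $\tau$ can read at most $2/\tau$ of them. For a cluster $C$ of conductance $\phi(C)$, the move costs $\beta+2\phi(C)/\tau$ per unit mass. It should therefore pay exactly when $\phi(C)<\alpha$. We prove that this accounting gives the global optimum, simultaneously at all scales.

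- **The optimum and its minimizers.** The optimal loss is an explicit maximum over cluster trees, and every near-minimizer encodes a near-optimal hierarchy (Theorem 3). No generative model is assumed.
- **The critical confinement.** The threshold depends on the data through small-set conductance (Proposition 4). Gromov hyperbolicity does not determine it: a grid has the same threshold as a binary tree, while a star has no hierarchical phase.
- **Recovery.** On latent-tree data, the learned depth is the $\alpha$-quantile of the shared depth (Proposition 6).
- **Intrinsic entropy.** The population objective behind CurvSpread also reduces to hierarchical clustering (Theorem 7). For both objectives, deep hierarchies are rewarded only when $\beta<h$, on the opposite side of the threshold from that calibration.

## 2 Hyperbolic InfoNCE and Hierarchies

**Data.** Let $V$ be a set of $n$ items, such as nodes or augmented views. A positive pair $(I,J)$ has a symmetric law on $V\times V$, with loops allowed and marginal $\pi>0$. The conductance of a nonempty set $C$ is
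$$\phi(C)=\Pr(J\notin C\mid I\in C).$$
For an ordinary graph without isolated nodes, $(I,J)$ is a uniformly random oriented edge.

**The loss.** Let $\mathbb H^d_\kappa$ have dimension $d\ge2$, curvature $-\kappa$ and origin $o$. For an embedding $z:V\to\mathbb H^d_\kappa$, write $r_i=d_\kappa(o,z_i)$ and $d_{ij}=d_\kappa(z_i,z_j)$. With $s=1/\tau$ and offsets $b\in\mathbb R^V$, the critic is $f(i,j)=b_j-s\,d_{ij}$. For negatives $J_1,\dots,J_M$ drawn independently from $\pi$,
$$\mathcal L(z,b)=\mathbb E\log\frac{1+\sum_{l=1}^M e^{f(I,J_l)-f(I,J)}}{M+1}+\beta\,\mathbb E r_I.\tag{1}$$
The first term is at least $-\log(M+1)$. Collapse to the origin with $b=0$ has loss $0$. Per-item offsets are used in hyperbolic scoring models such as that of Balažević et al. (2019). We call the case $b=0$ the *plain* loss.

Throughout, $d$ and $\kappa,\tau,\beta>0$ are fixed and $M\ge16$. Constants, including those in $O(\cdot)$, may depend on these four parameters. They never depend on the graph, on $n$ or on $M$. Put
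$$m=\min\{h,2s\},\qquad \alpha=\frac{m-\beta}{2s},\qquad \theta=\frac{2s}{m},\qquad \mathcal E=\log\log M.$$

**Hierarchies.** A *hierarchy of height $\Lambda$* is a symmetric function $a:V\times V\to[0,\Lambda]$ such that
$$a_{ik}\ge\min\{a_{ij},a_{jk}\},\qquad \pi\{j:a_{ij}\ge u\}\le e^{-u}\quad(u>0).\tag{2}$$
The nonempty sets $\{j:a_{ij}\ge u\}$ are the *clusters at depth $u$*. They form a disjoint family $\mathcal P_u$, which need not cover $V$. Item $i$ sits at depth $a_{ii}$, items $i,j$ branch at depth $a_{ij}$, and their tree distance is
$$\rho_{ij}=a_{ii}+a_{jj}-2a_{ij}.$$
A hierarchy is *level* if all $a_{ii}$ are equal. Its score is
$$S_\alpha(a)=\alpha\,\mathbb E a_{II}-\tfrac12\mathbb E\rho_{IJ}=\int_0^\Lambda\sum_{C\in\mathcal P_u}\pi(C)\big(\alpha-\phi(C)\big)\,du.\tag{3}$$
The second form follows by integrating $\Pr(a_{II}\ge u)$ and $\Pr(a_{II}\ge u>a_{IJ})$. Unless stated otherwise, $\Lambda=\log M$. Let $S^\star_\alpha$ be the supremum of the score.

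## 3 The Conductance Cutoff

We first put the score in closed form, then remove the dimension from the geometry, and finally solve the problem. Proofs are in Appendix C.

A *cluster tree* $\mathcal T$ is a possibly empty family of nonempty proper subsets of $V$, any two of which are nested or disjoint. The parent $C^-$ is the smallest member of $\mathcal T\cup\{V\}$ strictly containing $C$. Let $\psi(C)=\min\{\log(1/\pi(C)),\log M\}$.

**Proposition 1 (Cluster-tree form).** *We have*
$$S_\alpha^\star=\max_{\mathcal T}\sum_{C\in\mathcal T}\pi(C)\,\big(\alpha-\phi(C)\big)\,\big(\psi(C)-\psi(C^-)\big).\tag{4}$$
*The maximum is attained by a tree whose clusters all have conductance at most $\alpha$.*

Let $\mathbb T_h$ be the tree of finite binary words, rooted at the empty word, with edges of length $(\log2)/h$. The loss (1) is also defined for embeddings into $\mathbb T_h$.

**Proposition 2 (Only the growth rate matters).** *The infima of (1) over $\mathbb H^d_\kappa$ and over $\mathbb T_h$ differ by $O(\mathcal E)$. The same holds for the plain loss.*

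**Theorem 3 (The optimum is a hierarchy).** *For every law of positive pairs:*

*(i) The optimal loss is*
$$\inf_{z,b}\mathcal L(z,b)=-\theta S^\star_\alpha+O(\mathcal E).$$

*(ii) If $\mathcal L(z,b)\le-\theta S^\star_\alpha+\varepsilon$ with $\varepsilon\ge0$, then some hierarchy $a$ satisfies*
$$\big(S^\star_\alpha-S_\alpha(a)\big)+\mathbb E\,|m r_I-a_{II}|+\mathbb E\,|m d_{IJ}-\rho_{IJ}|=O(\varepsilon+\mathcal E).$$

*(iii) If $\tau\le1/h$, then (i) holds for the plain loss. At every temperature, each level hierarchy $a$ gives*
$$\inf_z\mathcal L(z,0)\le-\theta S_\alpha(a)+O(\mathcal E).$$

**Scope of Theorem 3.** The optimal loss ranges over an interval of length about $\log M$, so the error is of lower order. Part (ii) applies to every choice of offsets, including $b=0$.

The parameters have separate roles. The cutoff $\alpha$ selects the tree, $m$ converts depth into radius, and $M$ caps the depth at $\log M$. Once $h\ge2/\tau$, further dimension or curvature changes none of these.

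If $\beta>h$, then $\alpha<0$, so $S^\star_\alpha=0$ and $S_\alpha(a)\le-|\alpha|\,\mathbb Ea_{II}$. By (ii), every embedding with nonpositive loss then has mean radius $O(\log\log M)$, whatever the data.

## 4 Critical Confinement and Recovery

### 4.1 The threshold on a graph

Let $M\to\infty$, with an arbitrary graph for each $M$. A sequence of embeddings is *near-minimizing* if its loss is within $o(\log M)$ of the infimum.

Call $\phi\in[0,1]$ *attainable* if, for some $\gamma>0$ and infinitely many $M$, the graph has disjoint sets of total mass at least $\gamma$, each of mass at most $M^{-\gamma}$ and conductance at most $\phi$. Let $\phi^\star$ be the infimum of the attainable values, or $1$ if there are none. Set
$$\beta_c=\min\{h,2/\tau\}-2\phi^\star/\tau.\tag{5}$$

**Proposition 4 (Critical confinement).**

*(i) If $\beta<\beta_c$, then $\liminf\,(\inf\mathcal L)/\log M<0$. Every near-minimizing sequence has $\limsup\mathbb Er_I/\log M>0$.*

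*(ii) If $\beta>\beta_c$, then $\inf\mathcal L=o(\log M)$. Every near-minimizing sequence has $\mathbb Er_I=o(\log M)$.*

*(iii) For the plain loss, (ii) holds unchanged, and (i) holds for $\beta<\min\{h,1/\tau\}-2\phi^\star/\tau$. Each of these two bounds is the exact plain threshold of some sequence with $\phi^\star=0$.*

**Proposition 5 (Two solvable families).** *Let $M\le n$ and $M\to\infty$. Put $\phi_0=0$ for planar graphs of bounded degree, and $\phi_0=1-2/\Delta$ for random $\Delta$-regular graphs with fixed $\Delta\ge3$. With or without offsets,*
$$\frac{\inf\mathcal L}{\log M}\to-\theta(\alpha-\phi_0)_+.$$
*Along near-minimizers, $m\,\mathbb Er_I/\log M$ tends to $1$ if $\alpha>\phi_0$ and to $0$ if $\alpha<\phi_0$. For random graphs the limits hold in probability.*

In these families the normalized radius jumps at the threshold. Square grids and binary trees have the same limit, although only the trees are uniformly Gromov hyperbolic. Stars and complete graphs are $0$-hyperbolic, but all their sets of vanishing mass have conductance $1-o(1)$. For them $\beta_c\le0$.

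### 4.2 Recovery of a latent tree

Let $V=\{0,1\}^B$ and $M=n=2^B$. Draw $I$ uniformly and, independently, a depth $D\in\{0,\dots,B\}$. The positive $J$ keeps the first $D$ bits of $I$ and redraws the others. Suppose that $D/B$ converges in law, with a distribution function $F$ that is a continuous increasing bijection of $[0,1]$.

**Proposition 6 (The radius is a quantile).** *Let $\beta<m$ and $t^\star=F^{-1}(\alpha)$. With or without offsets, every near-minimizing sequence satisfies*
$$\mathbb E\left|\frac{m\,r_I}{\log n}-t^\star\right|\to0,\qquad \mathbb E\left|\frac{m\,d_{IJ}}{\log n}-2\Big(t^\star-\frac DB\Big)_+\right|\to0.$$

These are the limiting radii and positive-pair distances of the latent tree cut at relative depth $t^\star$. Here the transition is continuous: lowering $\beta$ uncovers successively finer levels.

### 4.3 Intrinsic entropy with squared alignment

Assign to each item a law $\nu_i$ on $\mathbb H^d_\kappa$ with bounded density and compact support. Given $(I,J)$, draw $Z\sim\nu_I$ and $Z'\sim\nu_J$ independently. For $\eta>0$, let
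$$\Phi(\nu)=\eta^{-1}\,\mathbb E\,d_\kappa(Z,Z')^2-H_{\mathbb H}(Z)+\beta\,\mathbb E\,d_\kappa(o,Z),$$
where $H_{\mathbb H}$ is entropy relative to Riemannian volume. This combines the population free energy and the alignment term of Anonymous (2026), at a fixed reference point.

**Theorem 7 (Intrinsic spreading on a graph).** *For $n\ge16$, with constants also depending on $\eta$,*
$$\inf_\nu\Phi(\nu)=-\sup_aQ(a)+O(\sqrt{\log n}),\qquad Q(a)=\Big(1-\frac\beta h\Big)\mathbb Ea_{II}-\frac{\mathbb E\rho_{IJ}^2}{\eta h^2}.$$
*The supremum is over hierarchies of height $\log n$. On planar graphs of bounded degree, $\inf\Phi/\log n\to-(1-\beta/h)_+$. If $\phi^\star>0$, computed with $M=n$, then $\inf\Phi=o(\log n)$ for every $\beta>0$.*

The threshold $\beta=h$ thus appears at leading order only when $\phi^\star=0$. Positive small-set conductance lowers the threshold of InfoNCE, but it removes the hierarchical phase of squared alignment altogether.

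## 5 Conclusion

Radial confinement in hyperbolic contrastive learning sets the largest conductance at which a cluster is worth representing. This cutoff determines the optimal loss to leading order, the hierarchies encoded by near-minimizers, and the confinement at which those hierarchies disappear. The results concern the objective. Whether gradient training through an encoder reaches such a hierarchy remains open.

## A Related Work

### A.1 Contrastive and spreading objectives

InfoNCE and its logarithmic ceiling are due to van den Oord et al. (2018). The positive-pair graph is the framework of HaoChen et al. (2021), who relate a Euclidean contrastive loss to its spectrum.

In hyperbolic space, Zhang et al. (2025) prescribe a tangent-space law and Anonymous (2026) compares confinement with volume growth. The latter also observes that a fixed angular configuration feels outward pressure about $2/\tau$ from the geodesic critic. Equation (5) combines the two rates with the data. A related comparison between distance decay and volume growth governs clustering in random hyperbolic graphs (Krioukov et al., 2010).

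### A.2 Hierarchical clustering in hyperbolic space

The closest guarantee is that of Chami et al. (2020). They design a triplet loss on hyperbolic lowest common ancestors and prove that its optimum over suitably spread embeddings approximates the cost of Dasgupta (2016). Zeng et al. (2025) similarly relax the structural entropy of Li & Pan (2016), and add hyperbolic InfoNCE as a separate term.

Both begin with a tree objective and build a loss for it. We begin with the contrastive loss and derive the tree objective, including where the tree stops. At $\alpha=1$, without the depth cap and with all singletons included, the sum in (4) equals the entropy of $\pi$ minus the structural entropy of the tree.

### A.3 Borrowed tools

Size-constrained ultrametrics and decompositions of clustering costs by level appear in Roy & Pokutta (2016) and Charikar & Chatziafratis (2017). Lemma 8 adapts random dissections (Arora, 1998; Krauthgamer & Lee, 2006). Lemma 9 is a quantitative form of standard tree embeddings (Bonk & Schramm, 2000; Sarkar, 2011). Lemma 10 uses a randomly shifted Gilbert–Moore (1959) code. The main new step is Lemma 12, which extracts a hierarchy from an arbitrary embedding while charging each term of the loss at its exact rate.

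## B Limitations and Scope of the Theory

Embeddings are free variables. The results are asymptotic at fixed dimension, and the error terms need not be small at practical batch sizes. Theorem 3(ii) controls distances in mean over positive pairs, not uniformly over all pairs.

For the plain loss with $\tau>1/h$ on a general graph, we obtain the tree reduction of Proposition 2 and the bounds of Proposition 4(iii), but no closed form. The example in Appendix C.5 shows that Theorem 3(i) can fail there.

Theorem 7 concerns exact entropy, not its nearest-neighbor surrogate.

## C Proofs and Derivations

Rescale lengths so that $\kappa=1$ and $h=d-1$. Put $\lambda=(\log2)/h$. For words $w_i\in\mathbb T_h$, let $k_i$ be the length of $w_i$ and $k_{ij}$ the length of the common prefix of $w_i,w_j$. Tree quantities carry a tilde:
$$\tilde r_i=\lambda k_i,\qquad \tilde g_{ij}=\lambda k_{ij},\qquad \tilde d_{ij}=\tilde r_i+\tilde r_j-2\tilde g_{ij}.$$

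### C.1 Proof of Proposition 1: cluster trees

Write $W(C)=\pi(C)(\alpha-\phi(C))$. Given $\mathcal T$, let $a_{ij}$ be the value of $\psi$ on the smallest member of $\mathcal T\cup\{V\}$ containing $i$ and $j$. This is a hierarchy in which $C\in\mathcal P_u$ exactly for $\psi(C^-)<u\le\psi(C)$. Its score is the sum in (4).

Conversely, the clusters of any hierarchy form a cluster tree. Let $x_C$ be the last depth at which $C$ is a cluster, and put $x_V=0$. The score is $\sum_CW(C)(x_C-x_{C^-})$. This is linear on the polytope $x_{C^-}\le x_C\le\psi(C)$, so it is at most its value at some vertex.

At that vertex, divide the tree into maximal connected blocks on which $x$ is constant. Each block not containing $V$ has a tight upper constraint, since otherwise it could move in both directions. By monotonicity of $\psi$, the constraint is tight at the largest set of the block. Keeping only those largest sets gives a sum of the form (4) with the same value.

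Finally, delete an inclusion-minimal cluster with $W(C)<0$. This removes a nonpositive term and lengthens the edges of its children, whose weights are nonnegative. Repeating proves the last claim. □

### C.2 Proof of Proposition 2: reduction to the binary tree

Take points with radii $r,r'$ and unit directions $\xi,\xi'$, and let $q=|\xi-\xi'|/2$. The law of cosines gives
$$\cosh d_\kappa=(1-q^2)\cosh(r-r')+q^2\cosh(r+r').$$
Together with $d_\kappa\ge|r-r'|$, this places $e^{d_\kappa}$ between $\frac12$ and $4$ times $\max\{e^{|r-r'|},q^2e^{r+r'}\}$. Hence
$$|d_\kappa-(r+r'-2g)|\le\log4,\qquad g=\min\{r,r',\log(1/q)\}.\tag{6}$$

**Lemma 8 (From space to tree).** *For every embedding $z$ there are words such that $|\tilde r_i-r_i|\le\lambda$ and $\tilde d_{ij}\ge d_{ij}-O(1)$ for all $i,j$, and $\mathbb E(\tilde d_{IJ}-d_{IJ})^2=O(1)$.*

*Proof.* Apply one uniformly random rotation to all directions, and project them radially onto the boundary of $[-1,1]^d$. Give each projected point an infinite binary code. Its first $\lceil\log_2 2d\rceil$ bits name the facet. Each subsequent block of $d-1$ bits gives the next binary digit of each free coordinate. Let $w_i$ be the first $\lfloor r_i/\lambda\rfloor$ bits.

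Let $\omega_{ij}$ be $\lambda$ times the common prefix length of the infinite codes. Then $\tilde g_{ij}=\min\{\tilde r_i,\tilde r_j,\omega_{ij}\}$. If $q_{ij}=0$, then $\omega_{ij}=\infty$ and (6) gives $|\tilde d_{ij}-d_{ij}|=O(1)$. Suppose $q_{ij}>0$.

Sharing the facet and $k$ blocks forces $q_{ij}=O(2^{-k})$. Therefore $\omega_{ij}\le\log(1/q_{ij})+O(1)$.

Conversely, the codes almost surely share the facet and $k$ blocks unless one of $O(2^k)$ fixed hyperplanes through the origin separates the rotated directions. These hyperplanes are $x_p=cx_{p'}$ with $c\in[-1,1]\cap(-1+2^{1-k}\mathbb Z)$. Each separates the directions with probability equal to their angle divided by a straight angle, which is at most $q_{ij}$. Thus
$$\Pr\big(\omega_{ij}<\log(1/q_{ij})-t\big)=O(e^{-t}).$$

By (6), the pointwise claims hold for every rotation, and the second-moment bound holds on average over rotations. Fix a rotation for which it holds. □

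**Lemma 9 (From tree to space).** *For $0<\varepsilon\le1$ there is a map $\mathbb T_h\to\mathbb H^d_1$ with $r_i=(1+\varepsilon)\tilde r_i$ and*
$$-O(\log(2/\varepsilon))\le d_{ij}-(1+\varepsilon)\tilde d_{ij}\le O(1).$$

*Proof.* Pad a word with zeros and split it into blocks $v_1,v_2,\ldots\in\{0,1\}^{d-1}$. With $x=2^{-1-\varepsilon}$, put $y=\sum_kx^kv_k\in[0,1]^{d-1}$. Obtain the direction from $y$ by a fixed bi-Lipschitz embedding of the cube into $S^{d-1}$.

Let $k=\lfloor k_{ij}/(d-1)\rfloor$. Always $\|y_i-y_j\|_\infty\le x^k$. If neither word is a prefix of the other, they differ in block $k+1$, and
$$\|y_i-y_j\|_\infty\ge x^{k+1}\frac{1-2x}{1-x}\ge\frac{\varepsilon x^k}{8}.$$
If one is a prefix of the other, then $\min\{r_i,r_j\}=(1+\varepsilon)\tilde g_{ij}$. In both cases the quantity $g$ in (6) satisfies
$$-O(1)\le g-(1+\varepsilon)\tilde g_{ij}\le O(\log(2/\varepsilon)).\qquad\square$$

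*Proof of Proposition 2.* Suppose two configurations have the same offsets and $d'_{ij}\ge d_{ij}-A$ for all pairs, with $A\ge0$. Each exponent in (1) increases by at most $sA+s(d'_{IJ}-d_{IJ})_+$. Hence
$$\mathcal L'\le\mathcal L+sA+s\,\mathbb E(d'_{IJ}-d_{IJ})_++\beta\,\mathbb E(r'_I-r_I).\tag{7}$$
By Lemma 8, passing to the tree costs $O(1)$.

In the other direction, apply Lemma 9 with $\varepsilon=1/\log M$. Since $\mathbb E\tilde d_{IJ}\le2\mathbb E\tilde r_I$, this costs $O(\mathcal E)$ whenever $\mathbb E\tilde r_I=O(\log M)$. That covers every configuration with nonpositive loss, for which $\beta\mathbb E\tilde r_I\le\log(M+1)$. Neither step changes the offsets. □

### C.3 Realizing a hierarchy

**Lemma 10 (Coding).** *Let $a$ be a hierarchy and $0<\mu\le h$. There are words, with $\tilde r_i$ depending only on $a_{ii}$, such that*
$$a_{ii}-2\le\mu\tilde r_i\le a_{ii},\qquad \mathbb E(\mu\tilde d_{IJ}-\rho_{IJ})_+^2=O(1),\qquad \sum_j\pi_je^{\mu\tilde g_{ij}}\le6(1+a_{ii}).$$

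*Proof.* Order $V$ so that every cluster is consecutive. In this order, tile the circle $\mathbb R/\mathbb Z$ by arcs of lengths $\pi_i$, and rotate the tiling uniformly at random. Give item $i$ the first $\lfloor a_{ii}/\log2\rfloor$ binary digits of its midpoint. Let $p_{ij}$ be the common prefix length of these codes.

By (2), the midpoints of $i$ and $j$ are within $e^{-a_{ij}}$ of each other. For integers $0\le k\le a_{ij}/\log2$, this gives
$$\Pr(p_{ij}<k)\le2^ke^{-a_{ij}}.$$
We can therefore fix a rotation with $\mathbb E(a_{IJ}-p_{IJ}\log2)_+^2=O(1)$.

An item $j$ with $p_{ij}\ge k$ has $\pi_j\le e^{-a_{jj}}\le2^{-k}$. For fixed $i$, all such midpoints lie in one arc of length $2^{-k}$. These items have total mass at most $2^{1-k}$, so
$$\sum_j\pi_j2^{p_{ij}}\le2(1+a_{ii}/\log2).$$

Now place digit $t$ at position $\lfloor th/\mu\rfloor$, fill the gaps with zeros, and end each word at its last digit. Then
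$$a_{ii}-2\log2\le\mu\tilde r_i\le a_{ii},\qquad |\mu\tilde g_{ij}-p_{ij}\log2|\le\log2.$$
All three claims follow. □

**The loss of this code.** Let $\mu$ be either $m$ or $\min\{h,s\}$, and let $a$ have height $\log M$. Put
$$c=(1-s/\mu)_+\le\tfrac12,\qquad b_j=c\mu\tilde r_j.$$
Since $s\ge(1-c)\mu$ and $s\ge c\mu$,
$$s\tilde d_{ij}\ge(1-c)\mu(\tilde r_i-\tilde g_{ij})+c\mu(\tilde r_j-\tilde g_{ij}).$$
Lemma 10 then gives
$$\sum_j\pi_je^{f(i,j)}\le6(1+\log M)e^{-(1-c)\mu\tilde r_i}.$$

Let $X=s\tilde d_{IJ}-(1-c)\mu\tilde r_I-c\mu\tilde r_J$, so that $X\ge-\log M$. By Jensen's inequality over the negatives, the first term of (1) is at most
$$\mathbb E\log\big(M^{-1}+6(1+\log M)e^X\big)\le\mathbb EX+O(\mathcal E).$$
Here $\mathbb EX=s\mathbb E\tilde d_{IJ}-\mu\mathbb E\tilde r_I$. Transferring to hyperbolic space as in Appendix C.2 yields
$$\mathcal L(z,b)\le-\Big(1-\frac\beta\mu\Big)\mathbb Ea_{II}+\frac s\mu\,\mathbb E\rho_{IJ}+O(\mathcal E).\tag{8}$$
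If $\mu\le s$, the offsets vanish. If $a$ is level, they are constant and cancel. In either case (8) holds for the plain loss.

### C.4 Extracting a hierarchy and proof of Theorem 3

Fix words $w_i$. For $0\le k\le k_i$, define $A_i(k)=\{j:k_{ij}\ge k\}$ and
$$u_i(k)=\min_{0\le l\le k}\Big\{\log\frac1{\pi(A_i(l))}+m\lambda(k-l)\Big\}.\tag{9}$$
This is the information accumulated along the word, limited to rate $m$.

**Lemma 11 (Rate-limited depth).** *We have $u_i(0)=0$ and $0\le u_i(k+1)-u_i(k)\le m\lambda$. For every $\Lambda\ge0$, the function $a_{ij}=\min\{u_i(k_{ij}),\Lambda\}$ is a hierarchy of height $\Lambda$. It satisfies*
$$a_{ij}\le m\tilde g_{ij},\qquad \rho_{ij}\le m\tilde d_{ij}.$$

*Proof.* The sets $A_i(k)$ decrease from $A_i(0)=V$, and
$$u_i(k+1)=\min\{u_i(k)+m\lambda,\ \log(1/\pi(A_i(k+1)))\}.$$
This gives the increment bounds, and hence the two final inequalities.

For $k\le k_{ij}$ we have $A_i(k)=A_j(k)$ and $u_i(k)=u_j(k)$. Thus $a$ is symmetric and inherits the first condition in (2) from prefix lengths.

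A nonempty set $\{j:a_{ij}\ge u\}$ equals $A_i(k)$ for the least $k$ with $u_i(k)\ge u$. Its mass is at most $e^{-u_i(k)}\le e^{-u}$. □

**Lemma 12 (Rounding).** *If $\mathbb E\tilde r_I=O(\log M)$, there is a hierarchy $a$ as in Lemma 11, of height at most $\log M$, such that for all offsets the loss on the tree satisfies*
$$\tilde{\mathcal L}\ge-\theta S_\alpha(a)+\frac\beta m\,\mathbb E(m\tilde r_I-a_{II})-O(\mathcal E).\tag{10}$$

*Proof.* For bounded $M$, take $a=0$. Otherwise put
$$\delta=\frac1{\log M},\qquad K=\log^2M,\qquad \zeta=\frac{\delta}{(K+1)^3},\qquad \Lambda=\log(M\zeta\delta).$$
Then $\Lambda=\log M-O(\mathcal E)>0$. Take $a$ from Lemma 11 with this height. Let $t_i$ be the largest $k\le k_i$ with $u_i(k)\le\Lambda$. Since $m\lambda\le\log2$,
$$0\le a_{ii}-u_i(t_i)\le\log2.\tag{11}$$

*Step 1: most items have many competitors.* For $p\le k_i$, let
$$N_i(p)=\{j:\ k_j=k_i,\ k_{ij}\ge p,\ b_j\ge b_i\}.$$
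Call $i$ *regular* if $k_i\le K$ and
$$\pi(N_i(p))\ge\zeta\,2^{l-p}\,\pi(A_i(l))\qquad\text{for all }0\le l\le p\le k_i.\tag{12}$$

Fix the values of $k_i,p,l$ and the first $p$ bits. Among the items with these data that violate (12), choose one, $i$, of smallest offset. All the violators lie in $N_i(p)$, so their total mass is less than $\zeta2^{l-p}\pi(A_i(l))$.

Sum over the $2^{p-l}$ extensions of each length-$l$ prefix, and then over those prefixes. The result is at most $\zeta$. There are at most $(K+1)^3$ triples with $k_i\le K$, and Markov's inequality gives $\Pr(k_I>K)=O(\delta)$. Irregular items therefore have mass $O(\delta)$.

*Step 2: the competitors are sampled.* Let $i$ be regular, and let $l_i$ attain the minimum in $u_i(t_i)$. Choose $p_i=l_i$ if $m=2s$, and $p_i=t_i$ otherwise. Put
$$v_i=\log\frac1{\pi(A_i(l_i))}+(p_i-l_i)\log2.$$
In the second case $m\lambda=\log2$. Hence in both cases
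$$v_i+2s\lambda(t_i-p_i)=u_i(t_i)\le\Lambda.$$

By (12), $\pi(N_i(p_i))\ge\zeta e^{-v_i}\ge1/(M\delta)$. By Chebyshev's inequality, at least $M\pi(N_i(p_i))/2$ negatives fall in this set, except with probability at most $4\delta$. Each has critic value at least $b_i-2s\lambda(k_i-p_i)$. On this event,
$$U_i:=b_i+\log\frac{M+1}{\sum_{l=1}^Me^{f(i,J_l)}}\le u_i(t_i)+2s\lambda(k_i-t_i)+O(\mathcal E).\tag{13}$$
The negatives are independent of $(I,J)$. So (13) holds for both $I$ and $J$ with probability $1-O(\delta)$.

*Step 3: symmetrization cancels the offsets.* Define
$$G_{ij}=\log\frac{(M+1)e^{f(i,j)}}{e^{f(i,j)}+\sum_{l=1}^Me^{f(i,J_l)}},\qquad \bar G_{ij}=\frac{G_{ij}+G_{ji}}2.$$
By symmetry of the positive-pair law, $\tilde{\mathcal L}=\beta\mathbb E\tilde r_I-\mathbb E\bar G_{IJ}$. Also
$$\bar G_{ij}\le\min\Big\{\log(M+1),\ \frac{U_i+U_j}2-s\tilde d_{ij}\Big\}.\tag{14}$$
We claim that whenever (13) holds at both endpoints,
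$$\bar G_{ij}\le\frac{a_{ii}+a_{jj}}2-\frac sm\rho_{ij}+O(\mathcal E).\tag{15}$$

If $u_i(k_{ij})>\Lambda$, then $a_{ii}=a_{jj}=a_{ij}=\Lambda$, and the first bound in (14) proves (15).

Otherwise $k_{ij}\le\min\{t_i,t_j\}$ and $a_{ij}=u_i(k_{ij})$. The second bound in (14), together with (13), gives
$$\bar G_{ij}\le\frac{u_i(t_i)+u_j(t_j)}2-s\lambda(t_i+t_j-2k_{ij})+O(\mathcal E).$$
The increment bound gives $u_i(t_i)-a_{ij}\le m\lambda(t_i-k_{ij})$, and likewise for $j$. With (11), this proves (15).

On the exceptional event, (15) can fail by at most $O(\log M)$, because $\bar G_{ij}\le\log(M+1)$ and $\rho_{ij}\le2\Lambda$. This contributes $O(\delta\log M)=O(1)$ in expectation. Therefore
$$\mathbb E\bar G_{IJ}\le\mathbb Ea_{II}-\frac sm\mathbb E\rho_{IJ}+O(\mathcal E)=\theta S_\alpha(a)+\frac\beta m\mathbb Ea_{II}+O(\mathcal E),$$
which is (10). □

*Proof of Theorem 3.* Equation (8) with $\mu=m$ gives the upper bound in (i) and both upper bounds for the plain loss in (iii).

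Now take any $(z,b)$ with $\mathcal L(z,b)\le\log M$. Its mean radius is $O(\log M)$. Lemma 8, (7) and Lemma 12 give a hierarchy with
$$\theta\big(S^\star_\alpha-S_\alpha(a)\big)+\frac\beta m\mathbb E(m\tilde r_I-a_{II})\le\mathcal L(z,b)+\theta S^\star_\alpha+O(\mathcal E).$$
Both terms on the left are nonnegative. This proves the lower bound on the loss for all offsets, completing (i) and (iii).

By Lemma 11,
$$0\le m\tilde d_{ij}-\rho_{ij}\le(m\tilde r_i-a_{ii})+(m\tilde r_j-a_{jj}).$$
Lemma 8 replaces tree radii and distances by hyperbolic ones at mean cost $O(1)$. This proves (ii) for $\varepsilon\le\log M$. For larger $\varepsilon$, take $a=0$ and use $S^\star_\alpha\le\log M$ and $\mathbb Er_I=O(\varepsilon)$. □

### C.5 Proofs of Propositions 4 and 5: the threshold

**When the score is of order $\log M$.** We first show that, for every $\alpha\le1$,
$$\limsup S^\star_\alpha/\log M>0\iff\alpha>\phi^\star.\tag{16}$$

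Suppose $\phi<\alpha$ is attainable with parameter $\gamma$. Put $a_{ij}=\gamma\log M$ when $i,j$ lie in a common witnessing set, and $0$ otherwise. The score is at least $\gamma^2(\alpha-\phi)\log M$.

Conversely, suppose $S_\alpha(a)\ge c\log M$ with $c>0$ for infinitely many $M$. The integrand in (3) is at most $1$, so it is at least $c/2$ at some depth $u\ge\frac c2\log M$. At that depth, the clusters with $\phi(C)\le\alpha-c/4$ have total mass at least $c/4$. Each has mass at most $M^{-c/2}$. Thus $\phi^\star\le\alpha-c/4$.

*Proof of Proposition 4.* The condition $\alpha>\phi^\star$ is equivalent to $\beta<\beta_c$. So (16) and Theorem 3 give the claims about the optimal loss. For the radius, use
$$\mathcal L_{\beta'}=\mathcal L_\beta+(\beta'-\beta)\mathbb Er_I.\tag{17}$$
In (i), take $\beta'=m$. In (ii), take $\beta'$ strictly between $\max\{\beta_c,0\}$ and $\beta$. In both cases $\inf\mathcal L_{\beta'}=o(\log M)$, and the claims follow.

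The plain infimum lies between the infimum with offsets and $0$, so (ii) carries over. The plain version of (i) follows from (8) with $\mu=\min\{h,s\}$ and from (16) with cutoff $(\mu-\beta)/(2s)$. Planar graphs attain the upper bound on the threshold, by Proposition 5.

For the lower bound, take two groups of $M$ items with uniform marginal. In the first group let $J=I$. In the second, let $J$ be uniform in that group. The singletons of the first group show that $\phi^\star=0$.

Let $N$ be the number of negatives in the second group. Discard the other negatives from the denominator of $G_{IJ}$, now computed with hyperbolic distances and $b=0$. The arithmetic–geometric mean inequality gives
$$G_{IJ}\le\log\frac{M+1}{N+1}+s(\bar d-d_{IJ}),$$
where $\bar d$ averages the $N+1$ remaining distances. The first term has mean at most $\log2$, since $\mathbb E[(M+1)/(N+1)]\le2$.

For an anchor in the second group, $\bar d-d_{IJ}$ has mean zero by exchangeability. For an anchor in the first, its mean is at most the sum of the two group-average radii, which is $2\mathbb Er_I$. Hence
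$$\mathcal L(z,0)\ge(\beta-s)\mathbb Er_I-\log2.$$
Together with the general bounds, this makes the plain threshold exactly $\min\{h,s\}$. □

*Proof of Proposition 5.* We use three published facts.

1. Deleting $O(n/\sqrt k)$ vertices from an $n$-vertex planar graph leaves components of size at most $k$ (Lipton & Tarjan, 1980).
2. For fixed $\Delta\ge3$, a random $\Delta$-regular graph is Hamiltonian with probability tending to one (Robinson & Wormald, 1994).
3. For fixed $\Delta\ge3$ and every $\delta>0$, there is $c>0$ such that, with probability tending to one, every set $C$ of at most $cn$ vertices in that graph has at least $(\Delta-2-\delta)|C|$ outgoing edges (Hoory et al., 2006, Section 4.6).

In the planar case take $k=\lceil\log^4M\rceil$, and treat deleted vertices as singletons. The resulting partition cuts a positive pair with probability $O(\log^{-2}M)$. In the regular case, divide a Hamilton cycle into paths of $\Theta(\log M)$ vertices. This cuts a pair with probability at most $\phi_0+o(1)$.

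In both cases the parts have mass at most $e^{-u_0}$, where $u_0=\log M-O(\mathcal E)\le\log M$. Put $a_{ij}=u_0$ within parts and $0$ between parts. This hierarchy and the zero hierarchy are both level. The better of them scores at least $((\alpha-\phi_0)_+-o(1))\log M$.

Conversely, for each fixed $\gamma>0$, every cluster at depth at least $\gamma\log M$ has conductance at least $\phi_0-o(1)$. This is trivial in the planar case and follows from fact 3 in the regular case. Equation (3) gives the matching upper bound on the score.

Theorem 3 now gives the limiting loss, with or without offsets. Applying (17) on both sides of $\beta$ gives the radius. □

### C.6 Proof of Proposition 6: quantile recovery

Put $L=D\log2$ and $\Psi(x)=\alpha x-\mathbb E(x-L)_+$. For a hierarchy $a$, let $X=\min\{a_{II},L\}-a_{IJ}$. Since $L$ is independent of $I$,
$$S_\alpha(a)=\mathbb E\Psi(a_{II})-\mathbb EX.$$

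Given $(I,L)$, the item $J$ is uniform on a set of mass $e^{-L}$. By (2), $\Pr(a_{IJ}\ge L+t)\le e^{-t}$ for $t>0$. Since $a_{IJ}\le a_{II}$, the negative part of $X$ has mean at most $1$. Therefore
$$S_\alpha(a)\le\mathbb E\Psi(a_{II})-\mathbb E|X|+2.\tag{18}$$

Uniformly for $t\in[0,1]$,
$$\frac{\Psi(t\log n)}{\log n}\to\int_0^t(\alpha-F(v))\,dv.$$
The limit has its unique maximum at $t^\star$.

Define $a^\star_{ij}$ as the smaller of $t^\star\log n$ and $\log2$ times the common prefix length of $i,j$. This is a level hierarchy with $X\le0$, so it scores at least $\Psi(t^\star\log n)$. By (18), it is optimal up to $o(\log n)$. Theorem 3(iii) then shows that offsets change the infimum by only $o(\log n)$.

For any near-minimizing sequence, take the hierarchies given by Theorem 3(ii). Equation (18) and uniqueness of the limiting maximum force
$$\mathbb E|a_{II}-t^\star\log n|+\mathbb E|X|=o(\log n).$$
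Substituting into the radius and distance estimates of Theorem 3(ii) proves both claims. □

### C.7 Proof of Theorem 7: intrinsic entropy

**Upper bound.** It suffices to consider hierarchies with $Q(a)\ge0$, for which $\mathbb E\rho_{IJ}^2=O(\log n)$. Apply Lemma 10 with $\mu=h$ and Lemma 9 with $\varepsilon=1/\log n$. Let $\nu_i$ be uniform on the unit ball about the resulting point $z_i$. Then
$$\mathbb Ed_\kappa(Z,Z')^2\le h^{-2}\mathbb E\rho_{IJ}^2+O(\sqrt{\log n}),\qquad \mathbb Ed_\kappa(o,Z)\le h^{-1}\mathbb Ea_{II}+O(1).$$

If $d_{ij}\le2$, then $\tilde d_{ij}=O(\log\log n)$, and so $h\tilde g_{ij}\ge a_{ii}-O(\log\log n)$. The last bound of Lemma 10 gives
$$\pi\{j:d_{ij}\le2\}\le e^{-a_{ii}+O(\log\log n)}.$$
Up to a constant factor, this bounds the density of $Z$ on the support of $\nu_i$. Hence $H_{\mathbb H}(Z)\ge\mathbb Ea_{II}-O(\log\log n)$, and $\Phi(\nu)\le-Q(a)+O(\sqrt{\log n})$.

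**Lower bound.** Write $A^2=\mathbb Ed_\kappa(Z,Z')^2$ and $R=\mathbb Ed_\kappa(o,Z)$. Draw an auxiliary embedding by sampling all $z_i\sim\nu_i$ independently. On average over this draw,
$$\mathbb Er_I=R,\qquad \mathbb Ed_{IJ}^2\le A^2,\qquad \mathbb Ed_\kappa(Z,z_I)\le2A.\tag{19}$$
The last bound is the triangle inequality through $Z'$.

Fix a draw and apply Lemma 8. Items with the same word are within $O(1)$ of one another. Choose one of their points $c(w)$ for each word $w$ in use. The function $e^{-(h+1)d_\kappa(c(w),\cdot)}$ has a finite integral independent of $w$. Gibbs' inequality, applied conditionally on $w_I$, gives
$$H_{\mathbb H}(Z)\le H(w_I)+(h+1)\mathbb Ed_\kappa(Z,z_I)+O(1).\tag{20}$$

Use (9) and Lemma 11 with rate $h$ in place of $m$ and height $\log n$. Let $l_i$ attain the minimum in $u_i(k_i)$. Describe $w_I$ by the integers $k_I,l_I$, its first $l_I$ bits, and its remaining bits. These have the following entropy costs.

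- Each integer costs at most $1+\log(1+\mathbb Ek_I)$.
- The prefix costs at most $\mathbb E\log(1/\pi(A_I(l_I)))$, by Gibbs' inequality, because the distinct sets $A_i(l)$ are disjoint for fixed $l$.
- The remaining bits cost at most $(\log2)\,\mathbb E(k_I-l_I)$.

The last two costs sum to $\mathbb Eu_I(k_I)$. Since $u_i(k_i)\le\log(1/\pi_i)$, capping at $\log n$ lowers this mean by at most $\mathbb E\log_+(1/(n\pi_I))\le1$. Therefore
$$H(w_I)\le\mathbb Ea_{II}+2\log(1+\mathbb Er_I)+O(1).$$
By Lemmas 8 and 11,
$$\mathbb Ea_{II}\le Q(a)+\beta\mathbb Er_I+\eta^{-1}\mathbb Ed_{IJ}^2+O\big(1+(\mathbb Ed_{IJ}^2)^{1/2}\big).$$

Insert these bounds into (20) and average over the draw. Equation (19) and Jensen's inequality give
$$\Phi(\nu)\ge-\sup Q-O\big(1+A+\log(1+R)\big).$$
Using $H(w_I)\le\log n$ in (20) instead gives
$$\Phi(\nu)\ge A^2/\eta+\beta R-\log n-O(1+A).$$
Taking every $\nu_i$ uniform on the unit ball about $o$ shows that $\inf\Phi\le O(1)$. We may therefore restrict to $A=O(\sqrt{\log n})$ and $R=O(\log n)$, which proves the lower bound.

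**The two consequences.** The planar hierarchy of Appendix C.5, with $M=n$, has depth $\log n-O(\log\log n)$ and $\mathbb E\rho_{IJ}^2=O(1)$. Since $0\le\sup Q\le(1-\beta/h)_+\log n$, the planar limit follows.

Finally, suppose $Q(a)\ge c\log n$ with $c>0$ for infinitely many $n$. Then $\mathbb Ea_{II}\ge c\log n$ and $\mathbb E\rho_{IJ}=O(\sqrt{\log n})$. Thus $\limsup S^\star_\alpha/\log n>0$ for every $\alpha\in(0,1]$, and (16) gives $\phi^\star=0$. □
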